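# Average Case Analysis of Explanation-based Learning Without Truth Maintenance

Claude

*Autonomous unpublished manuscript*

## Abstract

An explanation-based learner whose domain theory is still being learned can rederive its concept after every change to the theory (truth maintenance), or only after the concept makes a mistake. Sarrett and Pazzani computed the expected accuracy of the first policy. We analyze the second in the same model, when examples for the theory are plentiful and irrelevant features are seldom absent.

Without truth maintenance, an error curve that falls like $e^{-u}$ becomes, up to constant factors,
$$\frac{1}{u\cdot\ln u\cdot\ln\ln u\cdot\ln\ln\ln u\cdots},$$
where the product includes every iterated logarithm greater than one. If examples for the theory are $r$ times as frequent as examples of the concept, the expected learning time is inversely proportional to $\ln r\cdot\ln\ln r\cdots$ rather than to $r$. We also prove a distribution-free bound on the mistakes caused by omitting truth maintenance, and show that its leading constant is attained.

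KEYWORDS: Average Case Analysis, Explanation-based Learning, Truth Maintenance, Learning Curves, Iterated Logarithms

## 1 Introduction

This paper determines what an explanation-based learner loses by waiting for a concept to fail before rederiving it. Sarrett and Pazzani [1] study two algorithms, EBL-FIRST-TM and IOSC-TM, that derive a concept from a domain theory while learning that theory from separate examples. Both use truth maintenance, so each improvement of the theory reaches the concept at once. We call these algorithms *eager*. Section 3.3.2 of [1] mentions the alternative of updating the concept only when it misclassifies an example, but does not analyze it. We call such algorithms *lazy*.

Our results are expressed through the function
$$\Lambda(x)=1\quad(0<x\le e),\qquad \Lambda(x)=\ln x\cdot\Lambda(\ln x)\quad(x>e).$$
We pursue three goals:

1. Find the lazy learning curve. In suitable units the eager error is $O(e^{-u})$, while the lazy error is $\Theta(1/(u\Lambda(u)))$ (Theorem 1).
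2. Find the total cost of laziness. In the final phase of learning, a lazy algorithm makes only $\log^* r+O(1)$ mistakes (Theorem 2). However, these are so far apart that its learning time falls only like $1/\Lambda(r)$ (Theorem 3).
3. Compare the average case with the worst case over all distributions (Theorem 4).

Here $\log^* x$ is the number of natural logarithms needed to bring $x$ down to at most 1.

Section 2 gives the framework and assumptions. Section 3 analyzes the algorithms, Section 4 compares them, and Section 5 relates the results to earlier work.

## 2 An Overview of the Approach

### 2.1 Framework for Learning

We use the framework of [1]. There are $L$ *foundational* concepts, each a conjunction of Boolean features. Their conjunction is the *performance* concept. The $d$ features that occur in none of these concepts are *irrelevant*.

Training examples are independent. Each is a positive performance example with probability $\alpha$, and a positive example of foundational concept $m$ with probability $\beta_m$. All other examples are ignored. Irrelevant feature $j$ is absent from a positive example of concept $m$ with probability $q_{mj}$, where $m=0$ denotes the performance concept.

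Every hypothesis begins as the conjunction of all features. No algorithm here drops a feature that its concept requires, so we identify a performance hypothesis with the set of irrelevant features it contains. Its *error* is the probability that it rejects a positive performance example. A *mistake* is such a rejection during training.

### 2.2 The Effect of Waiting for a Mistake

The analysis in [1] follows each feature separately. This fails for a lazy algorithm, because a mistake caused by one feature can remove many others. We follow the times of the mistakes instead.

The following heuristic guides the proof. Suppose the eager hypothesis of time $v$ makes mistakes at rate $e^{-v}$. A lazy algorithm that adopts it will keep it for about $e^v$ time units. A mistake near time $u$ therefore tends to follow one near time $\ln u$, and the density $g$ of mistakes should satisfy $g(u)\approx g(\ln u)/u$. Iterating gives $1/(u\Lambda(u))$.

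There are two obstacles. The number of iterations is unbounded, so we cannot lose a constant factor in each. Also, the last incorrect hypothesis may contain only a few features, so its error cannot be replaced by a mean. Lemmas 3 and 5 deal with these in turn.

### 2.3 Assumptions

Fix $L$ and a constant $C\ge1$. Theorems 1–3 rest on three assumptions:

- Irrelevant features occur independently within each positive example, as in [1].
- There are numbers $q$ and $\beta$ with $q\le q_{mj}\le Cq$ for all $m\ge0$ and all $j$, and $\beta\le\beta_m\le C\beta$ for all $m\ge1$.
- The ratio $r=\beta/\alpha$ satisfies $\ln^2 d\le r\le\min(d,1/q)$.

The lower bound on $r$ makes foundational examples plentiful, which is the situation that favors explanation-based learning. The upper bound lets the initial hypothesis make mistakes while the theory is still being learned. For example, $r=d=1/q$ is allowed.

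We take $r$ larger than a constant depending on $L$ and $C$. All implied constants, and the positive constants written $c$, depend only on $L$ and $C$. We write $f\asymp g$ for $f=\Theta(g)$.

## 3 The Algorithms

This section has three tasks:

- Define the lazy algorithms and describe the eager hypotheses that they copy.
- Solve an idealized model in which the eager error is deterministic.
- Transfer the solution to the actual algorithms.

### 3.1 EBL-FIRST and IOSC

Each foundational concept is learned by Wholist [4], which intersects its hypothesis with every positive example. The two lazy algorithms differ in one line.

```
Input:  h           -- hypothesis for the performance concept
        h_1,...,h_L -- the domain theory
        x           -- a positive example of concept m
        (all given as sets of features)
Output: updated h, h_1,...,h_L

begin
  If m > 0
     Then h_m = h_m ∩ x
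     Else If h is not a subset of x
             Then (EBL-FIRST)  h = h_1 ∪ ... ∪ h_L
                  (IOSC)       h = h ∩ x ∩ (h_1 ∪ ... ∪ h_L)
end
```

Let $U$ be the set of irrelevant features in $h_1\cup\dots\cup h_L$. Let $W$ be the set of irrelevant features present in every positive performance example so far. Both sets shrink over time. The hypothesis of EBL-FIRST-TM is $U$, and that of IOSC-TM is $U\cap W$ [1]. We run each lazy algorithm and its eager counterpart on the same examples. Everything below applies to both pairs.

**Lemma 1** *After its first mistake, a lazy algorithm always holds the hypothesis that its eager counterpart held just after the latest lazy mistake.*

Proof: For EBL-FIRST this is the definition. For IOSC, suppose $h$ equals $U\cap W$ at some moment, as it does initially. Every positive performance example before the next mistake contains $h$. Just before that mistake we therefore have $U\cap W\subseteq h\subseteq W$. The update gives $h\cap x\cap U=U\cap W\cap x$, which is the new eager hypothesis. □

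### 3.2 Eager Model

Let the examples arrive at the times of a Poisson process of rate 1. The positive examples of the $L+1$ concepts then form independent streams. We return to a fixed number of examples in Theorem 1.

We use the following notation.

- Let $b=\beta q$, $B=C^2$ and $V=2\ln r$.
- Let $w_j=q_{0j}/(rq)$ be the *weight* of feature $j$, so that $1/r\le w_j\le C/r$. The weight of a set is the sum of the weights of its features.
- Let the *crossover time* $t_0$ solve $\sum_{m=1}^L\sum_j w_j e^{-\beta_mq_{mj}t_0}=1$. Since $r\le d$, we have $0\le bt_0\le\ln(CLd/r)=O(\sqrt r)$.
- Let *scaled time* $v$ denote real time $t_0+v/b$. Times are scaled unless stated otherwise.
- Let $x_{mj}(v)=e^{-\beta_mq_{mj}(t_0+v/b)}$. This is the probability that $j\in h_m$ at time $v$.
- Let $\mu(v)=\sum_{m=1}^L\sum_jw_jx_{mj}(v)$ and $\phi(v)=-\ln\mu(v)$.
- Let $Y(v)$ be the weight of $U(v)$.
- Let $F(y)=(1-e^{-rqy})/(rq)$ and $\ell(v)=F(\mathbb EY(v))$.
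- Let $\lambda(v)$ and $\rho(v)$ be the errors of the eager and lazy hypotheses, divided by $rq$.

Performance examples arrive at scaled rate $\alpha/b=1/(rq)$, so $\lambda$ and $\rho$ are the rates of mistakes. Both are nonincreasing, and $\lambda\le\rho$.

The function $F$ is increasing and 1-Lipschitz. Since $rq\le1$, it satisfies $y(1-y/2)\le F(y)\le y$. Comparing $\prod(1-q_{0j})$ with $\exp(-\sum q_{0j})$ shows that a hypothesis of weight $y$ has
$$F(y)\le\text{mistake rate}\le\min\{y,\;F(y)+Cqy\}.\tag{1}$$
In particular, $\lambda\le Y$.

**Lemma 2**

*(a) The function $\phi$ is concave, $\phi(0)=0$, and $1\le\phi'\le B$. For $v\ge0$, the function $\ell$ is nonincreasing and*
$$c\mu(v)\le\ell(v)\le\mathbb EY(v)\le\mu(v)\le e^{-v},\qquad \ell(v)=\mu(v)\big(1+O(e^{-v})\big).$$

*(b) For $0\le v\le2V$, $\operatorname{Var}Y(v)=O(\mu(v)/r+\mu(v)^2/\sqrt r)$.*

*(c) The variable $\Delta=\sup_{0\le v\le2V}|\lambda(v)-\ell(v)|$ has mean $O(r^{-1/6})$.*

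*(d) With probability $1-O(r^{-1/3})$, we have $\lambda(v)\ge c\min(1,Y(v))$ for all $v\in[0,2V]$.*

Proof: (a) The function $\mu$ is a convex combination of exponentials with rates in $[1,B]$. It is therefore log-convex, and the claims about $\phi$ follow. Put $S_j=\sum_mx_{mj}(v)\le Le^{-v}$. The probability that $j\in U(v)$ is $1-\prod_m(1-x_{mj}(v))$. This decreases in $v$, is at most $S_j$, and is at least $\max\{S_j/L,\;S_j(1-S_j)\}$. Sum with weights $w_j$ and apply the bounds on $F$.

(b) The diagonal terms of the variance total at most $C\mu(v)/r$. For $j\ne k$,
$$\Pr(j,k\notin U)=\prod_m\Big[(1-x_{mj})(1-x_{mk})+x_{mj}x_{mk}(e^{\theta_m}-1)\Big],$$
where $\theta_m=\beta_mq_{mj}q_{mk}(t_0+v/b)\le C^3q(bt_0+2V)=O(r^{-1/2})$. Each factor lies in $[0,1]$, so the covariance of the two indicators is at most $O(r^{-1/2})\sum_mx_{mj}x_{mk}$. The weighted sum of these covariances is $O(\mu(v)^2/\sqrt r)$.

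(c) Divide $[0,2V]$ into $n=\lceil r^{1/6}\rceil$ intervals, on each of which $\mathbb EY$ falls by at most $1/n$. Since $Y$ is monotone, $\sup|Y-\mathbb EY|$ is at most $1/n$ plus the largest deviation at an endpoint. By (b), its mean is at most $1/n+O((nr^{-1/2})^{1/2})=O(r^{-1/6})$.

The eager hypothesis differs from $U(v)$ only by features in $U(0)\setminus W(2V)$. Independently of the foundational streams, a given feature lies outside $W(2V)$ with probability at most
$$\varepsilon=C(bt_0+2V)/r=O(r^{-1/2}).$$
Thus $U(0)\setminus W(2V)$ has expected weight at most $\varepsilon$. Now use (1), the Lipschitz property of $F$, and $q\le1/r$.

(d) Condition on the foundational streams. For each $i\ge0$, take the largest of the nested sets $U(v)$, $0\le v\le2V$, whose size lies in $[2^i,2^{i+1})$, if there is one. By Markov's inequality, the probability that at least $2^{i-1}$ of its features lie outside $W(2V)$ is at most $4\varepsilon$.

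There are at most $\log_2(2|U(0)|+1)$ such sets, and $\mathbb E|U(0)|\le r$. Hence, with probability $1-O(\varepsilon\ln r)$, the eager hypothesis contains at least half the features of $U(v)$ for every $v\in[0,2V]$. Its weight is then at least $Y(v)/(2C)$, and (1) applies. □

### 3.3 Idealized Lazy Model

Let $\psi(x)=1/(x\Lambda(x))$. Away from its corner points, $\Lambda$ has logarithmic derivative $D(x)=x\Lambda'(x)/\Lambda(x)$. This vanishes below $e$ and equals $(1+D(\ln x))/\ln x$ above $e$. By induction, $0\le D\le1$. Consequently
$$\psi(x)=\frac{\psi(\ln x)}{x}\quad(x\ge e),\qquad \Big(\frac{x}{x'}\Big)^2\psi(x)\le\psi(x')\le\psi(x)\quad(1\le x\le x').\tag{2}$$
In particular, $\psi(x)\ge x^{-2}$ for $x\ge1$. For $x\ge e$ we also get $\Lambda(x)\le\ln^2x$ and $\Lambda(x^2)\le4\Lambda(x)$.

The *idealized process* starts at time 0 with any rate $\sigma(0)\ge\ell(0)$. Points occur at the current rate $\sigma$, and a point at time $v$ resets $\sigma$ to $\ell(v)$. The mean density of points is $g(u)=\mathbb E\sigma(u)$, and the expected number up to time $u$ is $G(u)=\int_0^ug$.

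**Lemma 3** *Uniformly in $\sigma(0)$ and $u\ge1$, we have $g(u)\asymp\psi(u)$ and $G(u)=\log^*u+O(1)$.*

Proof: We always have $\sigma(u)\ge\ell(u)$, and $\sigma\le1$ after the first point. Thus $G(u)\le1+u$, and
$$\ell(u)\le g(u)\le1+\sup_{x>0}xe^{-xu}\le2\qquad(u\ge1).\tag{3}$$
This proves the lemma on any bounded interval.

Let $u$ be large, and put $y=\ln u$. Decomposing by the last point in $(1,u]$ gives
$$g(u)=\mathbb E\big[\sigma(1)e^{-\sigma(1)(u-1)}\big]+\int_1^ug(v)k(v)\,dv,\qquad k(v)=\ell(v)e^{-\ell(v)(u-v)}.$$
The first term is $O(e^{-cu})$, because $\sigma(1)\ge\ell(1)\ge c$.

*Localizing the integral.* Let $J=\{v:|\phi(v)-y|\le\sqrt y\}$. Since $v\le\phi(v)\le Bv$, this is an interval inside $[y/(2B),2y]$.

To the left of $J$ we have $v\le y$ and $\ell(v)\ge ce^{\sqrt y}/u$, so
$$k(v)\le\frac{2}{\ell(v)(u-v)^2}=O(e^{-\sqrt y}/u).$$
To the right of $J$ we have $k\le\mu$, and the integral of $\mu$ there is at most $e^{-\sqrt y}/u$, because $\phi'\ge1$. Using (3) and $\psi(u)\ge1/(uy^2)$, we obtain
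$$g(u)=\int_Jg(v)k(v)\,dv+O\big(\psi(u)/\sqrt y\big).\tag{4}$$

On $J$ we have $u\mu(v)\le e^{\sqrt y}$ and $e^{-v}\le e^{-y/(2B)}$. Lemma 2(a) therefore gives $k(v)=\mu(v)e^{-u\mu(v)}(1+O(1/y))$. Since $\phi'\mu=-\mu'$,
$$\int_J\phi'\mu e^{-u\mu}\,dv=\frac{\exp(-e^{-\sqrt y})-\exp(-e^{\sqrt y})}{u}=\frac{1+O(1/y)}{u}.$$
By (2), $\psi(\phi(v))=\psi(y)(1+O(y^{-1/2}))$ on $J$, and $\psi(y)/u=\psi(u)$. Hence
$$\int_J\psi(\phi(v))\,\phi'(v)\,k(v)\,dv=\psi(u)\big(1+O(y^{-1/2})\big).\tag{5}$$

*Propagating a lower bound.* Concavity gives $\phi(v)\ge v\phi'(v)$, and we also have $\Lambda(\phi(v))\ge\Lambda(v)$. Therefore $\psi(v)\ge\psi(\phi(v))\phi'(v)$. Suppose that $g\ge a\psi$ on $[1,2y]$. Then $g(u)\ge\int_Jgk$ and (5) give
$$g(u)\ge a\,\psi(u)\big(1-O(y^{-1/2})\big).$$

*Propagating an upper bound.* Concavity gives $\phi'(v)\ge\phi'(2y)$ on $J$, and $\phi(u)\le2By+u\phi'(2y)$. Since $\ln\phi(u)=y+O(1)$, (2) gives $\Lambda(\phi(u))=\Lambda(u)(1+O(1/y))$. It follows that
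$$\psi(u)/\phi'(2y)\le\psi(\phi(u))\big(1+O(1/y)\big).$$
Suppose that $g(v)\le A\psi(\phi(v))$ on $[1,2y]$, with $A\ge1$. Then (4) and (5) give
$$g(u)\le A\,\psi(\phi(u))\big(1+O(y^{-1/2})\big).$$

*Iterating.* Let $z_0$ be a large constant, and let $z_{n+1}=e^{z_n/2}$. By (3), both bounds hold on $[1,z_0]$ for some constants $a$ and $A$. If $z_n\le u\le z_{n+1}$, then $2y\le z_n$. The bounds therefore extend from $[1,z_n]$ to $[1,z_{n+1}]$, with $a$ and $A$ changed by factors $1\pm O((\ln z_n)^{-1/2})$. The infinite products of these factors converge to positive limits. Since $\psi(\phi(u))\asymp\psi(u)$, we conclude that $g\asymp\psi$.

*Counting points.* Either there is no point in $(0,u]$, or there is a last one. Thus
$$1=e^{-\sigma(0)u}+\int_0^ug(v)e^{-\ell(v)(u-v)}\,dv.$$
The first term is $O(e^{-cu})$. For $v\le y/(2B)$ we have $\ell(v)\ge cu^{-1/2}$, so this range contributes $O(ye^{-c\sqrt u})$. The integral of $g$ over $[y/(2B),2y]$ is $O(y\psi(y))=O(1/\ln y)$. For $v\ge2y$, the exponential lies in $[1-1/u,1]$. Therefore
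$$G(u)-G(\ln u)=1+O(1/\ln\ln u).$$
Apply this to $u,\ln u,\ln\ln u,\dots$ until the argument falls below a fixed constant. There are $\log^*u+O(1)$ steps, and their error terms have a bounded sum. □

### 3.4 EBL-FIRST and IOSC Results

Let $\mathcal F$ consist of the entire foundational streams, together with the performance examples up to time 0. It determines $\rho(0)$ and the whole function $Y$.

**Lemma 4** *The lazy algorithm can be coupled with a process which, given $\mathcal F$, is the idealized process with $\sigma(0)=\max(\rho(0),\ell(0))$. With probability $1-O(r^{-1/7})$, the following hold on $(0,2V]$: the lazy mistakes are exactly the points of this process, $|\rho-\sigma|\le\Delta$, and the bound of Lemma 2(d) is valid.*

Proof: Give each performance example after time 0 an independent mark, uniform on $[0,1/(rq)]$. If the mark is below the current value of $\rho$, draw the example conditioned on being a lazy mistake. Otherwise draw it conditioned on not being one. Each example then has the correct law given $\mathcal F$ and the past.

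The pairs (time, mark) form a Poisson process of unit intensity, independent of $\mathcal F$. Let the idealized process have a point whenever a mark is below the current value of $\sigma$.

Since $\rho(0)\ge\lambda(0)$, we have $|\rho(0)-\sigma(0)|\le\Delta$. After a common point at $v$, the two rates are $\lambda(v)$ and $\ell(v)$, by Lemma 1. Thus $|\rho-\sigma|\le\Delta$ until the first disagreement. That disagreement occurs with intensity $|\rho-\sigma|$, so its probability by time $2V$ is at most $2V\,\mathbb E\Delta$. Parts (c) and (d) of Lemma 2 finish the proof. □

Call the event of Lemma 4 the *good event*. To describe the hypothesis held at time $V$, let
$$\Phi(s)=\mathbb E\big[\rho(V)e^{-s\rho(V)}\big].$$

**Lemma 5** *For $V\le s\le2r$, $\Phi(s)\asymp\psi(s)$.*

Proof: Put $y=\ln s$ and $\omega(x)=xe^{-x}$, so that $\omega(x)\le\min(1,x,1/x)$. By (2), we must show that $\mathbb E\,\omega(s\rho(V))\asymp\psi(y)$. Since $\psi(y)\ge1/\ln^2(2r)$, events of probability $O(r^{-c})$ can be ignored.

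Let $R$ be the last idealized point in $(0,V]$, or 0 if there is none. Then $\Pr(R\le1)\le e^{-\ell(1)(V-1)}=O(r^{-c})$. Given $\mathcal F$, the density of $R$ on $(1,V)$ is
$$g(v)e^{-\ell(v)(V-v)}\asymp\psi(v)e^{-\ell(v)(V-v)}.\tag{6}$$
On the good event with $R>1$, we have $\rho(V)=\lambda(R)$, and so
$$c\min(1,Y(R))\le\rho(V)\le Y(R).\tag{7}$$

Define $v_*$ by $s\mu(v_*)=1$. Then $y/B\le v_*\le y<V$. Moreover, $s\mu(v)\le e^{v_*-v}$ for $v\ge v_*$, and the reverse inequality holds for $v\le v_*$.

Let $H_v$ be the event $\frac12\mathbb EY(v)\le Y(v)\le2\,\mathbb EY(v)$, which is determined by $\mathcal F$. Chebyshev's inequality, Lemma 2 and $s\le2r$ give
$$\Pr(H_v^c)=O\big(e^{v-v_*}+r^{-1/2}\big)\qquad(1\le v\le v_*).\tag{8}$$
If (7) and $H_R$ both hold, then $\rho(V)\asymp\mu(R)$.

*Upper bound.* When (7) holds, $\omega(s\rho(V))=O(Z(R))$, where
$$Z(v)=sY(v)\quad(v\ge v_*),\qquad Z(v)=e^{v-v_*}+\mathbf 1_{H_v^c}\quad(v<v_*).$$
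The function $Z$ is determined by $\mathcal F$, and $\mathbb EZ(v)=O(e^{-|v-v_*|}+r^{-1/2})$. The term $r^{-1/2}$ contributes a negligible $O(Vr^{-1/2})$. By (6), the other term contributes at most a constant times
$$\int_1^V\psi(v)e^{-|v-v_*|}\,dv\le e^{-v_*/2}+2\psi(v_*/2)=O(\psi(y)).$$

*Lower bound.* By (8), there is a constant $A$ such that $\Pr(H_v)\ge1/2$ throughout $[v_*-A-1,\;v_*-A]$. This interval lies in $(1,V)$ for large $r$, because $v_*\ge(\ln V)/B$. On it, $s\mu(v)\asymp1$ and $\ell(v)(V-v)\le s\mu(v)$. The density (6) is therefore at least $c\psi(y)$ there.

With probability at least $c\psi(y)$, then, $R$ lies in this interval and $H_R$ holds. On the good event this implies $s\rho(V)\asymp1$, and hence $\omega(s\rho(V))\ge c$. □

We can now prove the main result.

**Theorem 1** *Let $N$ be an integer such that $u=\beta q(N-t_0)$ lies in $[1,r]$. After $N$ training examples, EBL-FIRST-TM and IOSC-TM have expected error at most $2rq\,e^{-u}$. The lazy algorithms EBL-FIRST and IOSC have expected error*
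$$\Theta\!\left(\frac{rq}{u\,\Lambda(u)}\right).$$

Proof: We first show that $\mathbb E\rho(u)\asymp\psi(u)$ for $1\le u\le2r$.

Case 1: $u\le2V$. Either no mistake occurs in $(0,u]$, or $\rho(u)\le Y(0)$. Hence
$$\mathbb E\rho(u)^2\le\sup_{x>0}x^2e^{-x}+\mathbb EY(0)^2=O(1).$$
Likewise $\mathbb E\sigma(u)^2=O(1)$. Use Lemma 4 on the good event, and the Cauchy–Schwarz inequality off it. This gives $|\mathbb E\rho(u)-\mathbb E\sigma(u)|=O(r^{-1/14})$. Since $\psi(u)\ge(2V)^{-2}$, Lemma 3 proves the claim.

Case 2: $u>2V$. Runs with no mistake in $(V,u]$ contribute exactly $\Phi(u-V)$, which is $\asymp\psi(u)$ by Lemma 5 and (2). All other runs have $\rho(u)\le Y(V)$. They contribute at most $r^{-2}=O(\psi(u))$.

Now let $\epsilon(N)$ be an algorithm's expected error after exactly $N$ examples. It is nonincreasing in $N$. Let $\tilde\epsilon(t)$ be its average when $N$ is Poisson with mean $t$.

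A Poisson variable of integer mean $N$ is at most $N$ with probability at least $1/2$. Thus $\epsilon(N)\le2\tilde\epsilon(N)$. Together with $\mathbb E\lambda(u)\le e^{-u}$ and the claim above, this gives both upper bounds.

For the lower bound, take $t=N+u/b$, which is scaled time $2u$. The Poisson lower tail bound gives
$$\epsilon(N)\ge\tilde\epsilon(t)-\exp\Big(-\frac{u^2}{2b(bt_0+2u)}\Big)\ge c\,rq\,\psi(u)-e^{-cu/\sqrt q}.$$
Here we used $b\le q$ and $bt_0=O(q^{-1/2})$. The last term is $O(q^2/u^4)$, which is negligible because $\psi(u)\ge u^{-2}$. □

**Theorem 2** *After time $t_0$ on the Poisson clock, the expected number of further mistakes is at most 1 for an eager algorithm, and is $\log^*r+O(1)$ for a lazy algorithm.*

Proof: The eager count has mean $\int_0^\infty\mathbb E\lambda\le1$.

On $(0,V]$, the lazy and idealized counts agree on the good event. Given $\mathcal F$, each is stochastically at most 1 plus a Poisson variable of mean $V\max(1,Y(0))$. Each therefore has second moment $O(V^2)$, and their means differ by $O(Vr^{-1/14})$. By Lemma 3, the lazy count has mean $\log^*V+O(1)=\log^*r+O(1)$.

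The first mistake after $V$ leaves a hypothesis contained in $U(V)$. Each later lazy mistake either is also an eager mistake or removes a feature. The expected number of these is at most $e^{-V}+\mathbb E|U(V)|\le(1+r)e^{-V}=O(1)$. □

**Theorem 3** *The expected number of training examples that a lazy algorithm needs to learn the performance concept exactly is*
$$\Theta\!\left(\frac{1}{\alpha q\,\Lambda(r)}\right).$$

Proof: Let $\tau$ be the scaled time at which learning is complete. Interarrival times have mean 1 and are independent of the examples. The expected number of examples is therefore
$$\mathbb E(t_0+\tau/b)=b^{-1}\big(\mathbb E(\tau-V)_++O(\sqrt r)\big).$$

If $\rho(V)>0$, the wait for the next mistake has conditional mean $1/\rho(V)$. If $U(V)$ is empty, that mistake completes learning. Otherwise it suffices to wait until $U$ is empty, and then for at most one more mistake. This last wait has mean at most $r$, since every nonzero mistake rate is at least $1/r$.

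Since $\Pr(U(v)\ne\emptyset)\le re^{-v}$, the runs with $U(V)\ne\emptyset$ contribute at most $re^{-V}+r^2e^{-V}\le2$. Hence
$$\mathbb E(\tau-V)_+=\mathbb E\big[1/\rho(V);\,\rho(V)>0\big]+O(1)=\int_0^\infty s\Phi(s)\,ds+O(1).$$

The range $s\le V$ contributes at most $V$. By Lemma 5, the range $[V,2r]$ contributes
$$\Theta\Big(\int_V^{2r}\frac{ds}{\Lambda(s)}\Big)=\Theta\big(r/\Lambda(r)\big),$$
because $\Lambda(s)\asymp\Lambda(r)$ on $[\sqrt r,2r]$. For $s>2r$, the lower bound on nonzero rates gives $\Phi(s)\le\Phi(2r)e^{-(s-2r)/r}$. This range contributes $O(r/\Lambda(r))$.

Finally, $\sqrt r=o(r/\Lambda(r))$ and $r/b=1/(\alpha q)$. □

## 4 Using the Model to Compare Algorithms

The number of positive performance examples that Wholist needs is the maximum of $d$ independent geometric variables. An eager algorithm is unfinished after $N$ examples with probability at most $dLe^{-bN}$. With Theorem 3, these facts give the following comparison.

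| Algorithm | Expected examples to learn exactly |
|---|---|
| Wholist | $\Theta\big(\ln d/(\alpha q)\big)$ |
| EBL-FIRST, IOSC | $\Theta\big(1/(\alpha q\,\Lambda(r))\big)$ |
| EBL-FIRST-TM, IOSC-TM | $O\big(\ln d/(\alpha q\,r)\big)$ |

Hold $\alpha$, $q$ and $d$ fixed, and increase the supply of foundational examples within the range of Section 2.3. Squaring $r$ divides the eager bound by $r$, but changes the lazy time only by a bounded factor. Almost all the value of the additional examples is lost without truth maintenance. The empirical component of IOSC does not recover it.

This loss is an average over very unequal runs. By Markov's inequality and Theorem 1, only a fraction $O(1/\Lambda(u))$ of runs have error as large as $rq/u$. The costly hypotheses are those that are wrong, but accurate enough to go unchallenged for a long time. A fixed schedule avoids them: rederiving whenever $N$ is a power of two keeps the error at $N$ no larger than the eager error at $\lceil N/2\rceil$.

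Theorem 2 counts very few lazy mistakes. We next ask how many there can be when the assumptions of Section 2.3 are dropped.

**Theorem 4** *Let the examples of each concept have arbitrary distributions. Let $M$ and $K$ be the expected numbers of eager and lazy mistakes on the first $N$ examples, and let $n=\alpha N$. If $K>0$, then*
$$K\ln\frac{K}{M+1}\le\ln(n+1).$$
*In particular, if $M$ is bounded, then $K\le(1+o(1))\ln n/\ln\ln n$ as $n\to\infty$. There are problems with independent features for which $M\le1$ and $K=(1+o(1))\ln n/\ln\ln n$.*

Proof: Let $a_i$ and $e_i$ be the lazy and eager errors after $i$ examples. The quantity $-\ln(a_i+1/n)$ never decreases, and its total increase is at most $\ln(n+1)$. Given the past, the next example is a lazy mistake with probability $\alpha a_i$. In that case $a_{i+1}\le e_i$, by Lemma 1. Hence
$$\ln(n+1)\ge\sum_{i=0}^{N-1}\mathbb E\Big[\alpha a_i\ln\frac{a_i+1/n}{e_i+1/n}\Big].$$
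For $\gamma,z>0$ we have $\ln z\ge1+\ln\gamma-\gamma/z$. The right side is therefore at least $(1+\ln\gamma)K-\gamma(M+1)$. Taking $\gamma=K/(M+1)$ proves the inequality.

For the last claim, let $d\to\infty$ with $L=1$, $\beta_1=1/2$ and $\alpha=1/(2d)$. Put $Q=d\ln d$ and $q_{0j}=q_{1j}=Q^{-j}$. Define $N_j=\lceil Q^j\sqrt{\ln d}/\alpha\rceil$ for $0\le j\le d$, and take $N=N_d$.

Feature $j$ stays in the theory for $Q^j/\beta_1$ examples on average. It therefore causes at most $\alpha/\beta_1=1/d$ expected eager mistakes, and $M\le1$.

The probability that $j$ is absent from some positive example among the first $N_{j-1}$ examples is at most $N_{j-1}Q^{-j}=O(1/\sqrt{\ln d})$. The probability that it is present in every positive performance example among the first $N_j$ is at most $e^{-\sqrt{\ln d}}$. If neither event occurs, the lazy hypothesis contains $j$ after $N_{j-1}$ examples, and must make a further mistake by example $N_j$.

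These ranges of examples are disjoint, so $K\ge(1-o(1))d$. Finally, $\ln n=(1+o(1))d\ln d$. □

## 5 Previous Work

The closest work is that of Sarrett and Pazzani [1, 2, 3]. The model, the eager algorithms, their exact expected accuracies, and the notion of omitting truth maintenance are theirs. Later average case analyses treat $k$-CNF and $k$-DNF [5], and the mistakes and total learning time of Wholist [6]. We know of no earlier determination of the order of the lazy learning curve or learning time. Three other comparisons are useful.

- *Mistake-driven learning.* In Littlestone's model [7], a learner can be made to update only on mistakes without increasing its mistake bound. In our setting the learner also receives information from another stream, so waiting has a cost. Error-triggered updating has been studied experimentally for neural networks [8] and for retraining under drift [9].
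- *Rates of learning curves.* Schuurmans [10] distinguished exponential from rational curves. Bousquet et al. [11] and Hanneke and Xu [12] classified the rates of optimal learners and of empirical risk minimizers. Apart from arbitrarily slow rates, those that occur are $e^{-n}$, $1/n$ and $(\log n)/n$. Those results fix the distribution and let $n\to\infty$, and in that limit our curves are also exponential. Theorem 1 is uniform over a family of problems, and it covers the range that determines the expected learning time.
- *Iterated logarithms in probability.* Alsmeyer, Kabluchko and Marynych [13] analyze a leader election procedure that takes about $\log^*M$ rounds for $M$ players. It is the nearest precedent we know for the tower-like spacing of mistakes in Lemma 3. The function $\psi$ also appears, in base two, as Rissanen's prior on the integers [14].

The coupling in Lemma 4 is the standard Poisson embedding of point processes [15]. The inequality in Theorem 4 combines a logarithmic potential with a form of the log-sum inequality.

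Our analysis has limits. Theorems 1–3 are asymptotic in $r$, and we have neither optimized their constants nor run simulations. They also concern features that are seldom absent. In the experiments of [1, Sections 3 and 4], every irrelevant feature is absent with probability at least 0.2. There, a lazy algorithm would finish, on average, within five positive performance examples of its eager counterpart.

## 6 Conclusions

We have determined the average case cost of omitting truth maintenance from EBL-FIRST-TM and IOSC-TM. A lazy hypothesis is replaced at a rate proportional to its own error, so each improvement delays the next. Under the assumptions of Section 2.3, this turns an exponential learning curve into one of order $1/(u\ln u\ln\ln u\cdots)$. The final phase of learning has only $\log^*r+O(1)$ expected mistakes, but its expected length barely responds to a larger supply of foundational examples. Over all distributions, a bounded number of eager mistakes can become $(1+o(1))\ln n/\ln\ln n$ lazy mistakes, and no more.
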